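# Finding Exact Basic Solutions at the Bit Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we are given a rational solution of $Ax=b$, $x\ge 0$, where $A$ is an $m\times n$ matrix of $L$-bit integers, $m\le n$, and the solution is written over a common denominator using $\beta$-bit integers. We give a Las Vegas algorithm that finds an exact basic solution in an expected $\tilde O(m^{1+\delta}n(L+\beta/m))$ bit operations. Here $2+\delta\le 3$ is any fixed number above the exponent of matrix multiplication. For $\beta=\tilde O(mL)$ this gives $\tilde O(m^{1.372}nL)$, a factor of $m$ below the cost of pivoting with the fastest exact linear solvers. If moreover $n=O(m)$, it matches the best published bound for solving a single dense integer linear system. No assumption is made on conditioning or degeneracy.

**Key Words:** Bit complexity, linear programming, basic solutions, Carathéodory's theorem, fast matrix multiplication.

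## 1. Introduction

Let $A$ be an $m\times n$ matrix with $m\le n$, and let $\bar x$ satisfy

$$Ax=b,\qquad x\ge 0 .$$

The *basis crashing* problem asks for a *basic* solution, that is, one whose support indexes linearly independent columns of $A$. This is the algorithmic form of Carathéodory's theorem. It is also the step that turns the output of an interior-point method into a vertex.

Beling and Megiddo [3] lowered the classical bound of $O(m^2n)$ arithmetic operations to $O(m^{(3-\delta)/(2-\delta)}n)$, given a matrix multiplication algorithm with exponent $2+\delta$. Their 1993 report obtains $O(m^{1.62}n)$, and the journal version obtains $O(m^{1.594}n)$. Van den Brand [6] derives a bound of $O(n^{2.529})$ from dynamic matrix inversion.

These bounds charge one unit for an operation on exact numbers. When $A$ has $L$-bit entries, those numbers can have about $mL$ bits, and the bit cost is larger by this factor. Finite-precision versions of the data structures [2] need a precision that grows with the logarithm of a condition number, which can again be of order $mL$. The best worst-case bit bound that we know to follow directly from the literature is $\tilde O(m^{2+\delta}nL)$, for a starting point with $\tilde O(mL)$-bit entries (Section 2).

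We remove a factor of $m$ from that bound. Call $\delta\in(0,1]$ *admissible* if two $k\times k$ matrices of $\ell$-bit integers can be multiplied in $\tilde O(k^{2+\delta}\ell)$ bit operations. Every $\delta\in(\omega-2,1]$ is admissible, where $\omega<2.372$ is the exponent of matrix multiplication [1]. Let $A$ have $L$-bit integer entries, and let $\bar x$ be written over a common denominator using $\beta$-bit integers. Theorem 5.6 shows that an exact basic solution can be found in an expected

$$\tilde O\big(m^{1+\delta}\,n\,(L+\beta/m)\big)$$

bit operations. Thus, for polylogarithmic $L$ and $\beta=\tilde O(m)$, our count of *bit* operations is polynomially smaller than the counts of *arithmetic* operations quoted above. Unlike the algorithm of [3], ours is randomized and needs rational input. It gives no operation count for arbitrary real data.

The method has two parts. First, a low-precision computation moves the solution to a point where a small set of variables can be treated on its own. Low precision suffices because integrality limits the number of badly conditioned directions, and we can afford to set those directions aside. Second, the resulting subproblem is rewritten exactly as a smaller integer system with proportionally longer entries, and is solved recursively.

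Several ingredients come from earlier work. The rewriting rests on the outer product adjoint formula of Storjohann [14], as computed by Birmpilis, Labahn and Storjohann [5], and is in the spirit of the partial linearization used there. Grouping variables by magnitude follows Vavasis and Ye [15]. Rescaling weights by a partial coloring of favorable sign is familiar from sparsification [12]. The recursion of Section 4 is patterned on fast triangular factorization [7].

We write $G_S$ for the rows of $G$ indexed by $S$, $G_{\bullet C}$ for the columns indexed by $C$, and $P_{CC}$ for a principal submatrix. Unmarked norms are Euclidean or spectral, $\sigma_{\min}$ is the least singular value, and projectors are orthogonal. Logarithms are binary. An admissible $\delta$ is fixed throughout. The notation $\tilde O$ hides powers of logarithms of the dimensions and bit lengths, and these powers may depend on $\delta$.

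## 2. Standard algorithms

The usual method repeatedly finds a null vector of $A$ on the current support and moves along it until a variable vanishes. Each null vector can be obtained from the following result.

**Fact 2.1** ([13], deterministically in [4]). *Let $M$ be a nonsingular $N\times N$ matrix of $\ell$-bit integers and $v$ a vector of $\beta$-bit integers. Then $M^{-1}v$ can be computed exactly in $\tilde O(N^{1+\delta}(N\ell+\beta))$ bit operations.*

The references treat $\beta=O(N\ell)$. The general case follows by scaling $M$ by a power of two.

Process the columns one at a time, keeping the support independent among those already processed. One solution of the normal equations tests whether the next column depends on that support. If it does, one ratio test restores independence. By Cramer's rule the iterates have $\tilde O(mL+\beta)$ bits. This gives the following baseline.

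**Proposition 2.2.** *Basis crashing takes $\tilde O(m^{2+\delta}n(L+\beta/m))$ bit operations.*

Faster pivots alone cannot reach our goal. For $n=2m$, merely writing down $m$ exact iterates can take about $m^3L$ bits. Most ratio tests must therefore be done without computing most coordinates.

## 3. Compact presentations of rational matrices

Until Theorem 5.6, all problems have at most $n_0=2m$ variables. Fix a power of two $K=\Theta(n_0^6)$ with a sufficiently large constant. In particular $K\ge 8n_0^2$.

Lemmas 3.3 and 3.5 make random choices, each of which is *bad* with probability at most $n_0/K$ on any input. Until Proposition 5.4, all assertions concern the computation before the first bad choice. Costs are expected numbers of bit operations.

An *$(N,\ell)$-presentation* of a rational matrix $T$ is a nonsingular matrix $M$ of $\ell$-bit integers, of order at most $N$, with $T$ a designated submatrix of $M^{-1}$. We always have $N=O(n_0)$ and take $\ell\ge\log K$. The minors of $M$ then have $O(N\ell)$ bits. By Jacobi's identity,

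$$\text{every minor of }T\text{ equals }\pm(\text{a minor of }M)/\det M. \tag{1}$$

Fact 2.1 lets us apply a presented matrix to a vector exactly. An integer matrix $E$ is presented by $\left(\begin{smallmatrix}I&-E\\0&I\end{smallmatrix}\right)$, and transposes and submatrices of presented matrices are presented. We need two more known results.

**Fact 3.1** ([6, Theorem 3.1]). *Consider a fixed, well-defined formula of sums, differences, products and inverses of matrices with $(N,\ell)$-presentations. Its value has an $(O(N),\ell)$-presentation, which can be written down in $\tilde O(N^2\ell)$ operations.*

**Fact 3.2** (outer product adjoint formula [5]). *Given a nonsingular $N\times N$ matrix $M$ of $\ell$-bit integers, a Las Vegas algorithm of cost $\tilde O(N^{2+\delta}\ell)$ finds positive integers $s_N\mid s_{N-1}\mid\dots\mid s_1$ with product $|\det M|$, and integer vectors $u_i,v_i$ with entries in $[0,s_i)$, such that*

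$$M^{-1}\equiv\sum_{i=1}^N v_iu_i^T/s_i \pmod 1 .$$

**Lemma 3.3.** *The following can be done at cost $\tilde O(N^{2+\delta}\ell)$.*

*(a) Given an $(N,\ell)$-presentation of $T$ and an ordering of its columns, find a column basis and the ranks of all initial segments of columns.*

*(b) Given an $(N,\ell)$-presentation of the projector $P$ onto a subspace $V$, and a matrix $E$ of $\ell$-bit integers with at most $N$ rows, find an $(O(N),\ell)$-presentation of the projector onto $V\cap\ker E$.*

*Proof:* (a) Compute $T$ and its column rank profile modulo a random prime of $O(\log(KN\ell))$ bits, using [8]. Fix a nonzero maximal minor of the lexicographically first column basis. The answer is correct unless the prime divides $\det M$ or the numerator of this minor in (1). There are $O(N\ell)$ such primes, so the choice is bad with probability at most $1/K$.

(b) Use (a) to select a row submatrix $\hat E$ of $E$ such that $P\hat E^T$ is a column basis of $PE^T$. The required projector is $P-P\hat E^T(\hat EP\hat E^T)^{-1}\hat EP$. Apply Fact 3.1. ∎

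The next lemma approximates a presented matrix regardless of conditioning. It also shrinks a presentation while preserving the product $N\ell$ up to a constant.

**Lemma 3.4.** *Let $T$ have an $(N,\ell)$-presentation, at most $r\le N$ rows, $k\le r$ columns, and entries of absolute value at most $1/4$.*

*(a) The entries of $T$ can be approximated within $2^{-q}$ at cost $\tilde O(N^{1+\delta}(N\ell+kq))$.*

*(b) An $(O(r),O(N\ell/r))$-presentation of $T$ can be found at cost $\tilde O(N^{2+\delta}\ell)$.*

*Proof:* Apply Fact 3.2 and restrict $v_i$ and $u_i$ to the rows and columns of $T$. Put $H=N(\ell+\lceil\log N\rceil)$ and $X=2^{\lceil H/r\rceil}$. Then $\prod s_i\le2^H$ and $r\le X$.

All the $s_i\le X$ divide the largest of them, say $s$ (put $s=1$ if there are none). Their terms therefore sum to $E/s$ modulo 1, where $E$ is an integer matrix with entries in $[0,s)$. We obtain $E$ from one product of dimensions at most $r\times N\times r$ with $O(H/r)$-bit entries, at cost $\tilde O(Nr^\delta H)$.

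For each $s_i>X$, let $t_i$ be its number of digits in base $X$. Then $t_i\le2\log s_i/\log X$, so $\sum t_i\le2r$. Write in base $X$

$$v_i=\sum_{0\le t<t_i}v_{it}X^t,\qquad s_i=\sum_{0\le t<t_i}s_{it}X^t,$$

and let the row vector $\phi_{it}$ be the fractional part of $X^tu_i^T/s_i$. Let $Q$ have columns $v_{it}$ and let $\Phi$ have rows $\phi_{it}$. Then

$$T=Q\Phi+E/s+D \tag{2}$$

for an integer matrix $D$ with entries of size $O(rX)$.

(a) We may assume $q\ge3$. One long division for each entry of each $u_i/s_i$ gives $\Phi$ to $q+O(H/r)$ binary places, at total cost $\tilde O(k(H+rq))$. Cut these approximations into pieces of $\log X$ bits. Multiplication by $Q$ is then a product with $O(k+kqr/H)$ columns of $O(H/r)$-bit integers, which costs $\tilde O(r^{1+\delta}(H+kq))$. This gives $Q\Phi+E/s$ within $2^{-q}$. Since the entries of $T$ are at most $1/4$ in absolute value, rounding to the nearest integers gives $-D$. Now (2) gives the approximation of $T$.

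(b) For each $i$, the $t_i$ row vectors

$$X\phi_{it}-\phi_{i,t+1}\quad(0\le t<t_i-1),\qquad\qquad \sum_t s_{it}\phi_{it}$$

are integral, the last because it is congruent to $u_i^T$. Their entries are $O(rX)$, and we find them by rounding the approximations in (a).

Regard these expressions as a square linear system for the $\phi_{it}$. A solution of the homogeneous system has $\phi_{it}=X^t\phi_{i0}$ and $s_i\phi_{i0}=0$, so the system is nonsingular. Hence $\Phi=J^{-1}B$ for explicit integer matrices $J,B$ of dimensions at most $2r$ with $O(H/r)$-bit entries. Substitute this in (2) and apply Fact 3.1. ∎

**Lemma 3.5.** *Let $P$ be a projector in $\mathbb R^n$, $n\le n_0$, and suppose $P_{CC}$ has at least $k$ eigenvalues that are at least $\alpha>0$. Choose $R\in\{1,\dots,K\}^{|C|\times k}$ uniformly and put $G=P_{\bullet C}R/(4nK)$. Then $\|G\|\le1/4$, and with probability at least $1-k/K$ we have $\sigma_{\min}(G_C)\ge\alpha/K^2$.*

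*Proof:* The first claim follows from $\|R\|\le nK$. Let $U$ consist of orthonormal eigenvectors for $k$ such eigenvalues. Fix all columns of $R$ but one, and let $\nu$ be a unit vector orthogonal to the fixed columns of $U^TR$. Some entry of $U\nu$ has absolute value at least $n^{-1/2}$. Given the rest of the remaining column of $R$, at most one value of the corresponding entry makes its inner product with $U\nu$ smaller than $1/(2\sqrt n)$ in absolute value.

So, with probability at least $1-k/K$, each column of $U^TR$ is at distance at least $1/(2\sqrt n)$ from the span of the others. The rows of $(U^TR)^{-1}$ then have norm at most $2\sqrt n$, whence $\sigma_{\min}(U^TR)\ge1/(2n)$. Therefore $\sigma_{\min}(G_C)\ge\sigma_{\min}(U^TG_C)\ge\alpha/(8n^2K)\ge\alpha/K^2$. ∎

## 4. A walk in low precision

In this section we make many constraints of a symmetric polytope $\{y:\|Fy\|_\infty\le1\}$ nearly tight.

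Let $F$ be a real $s\times k$ matrix, $2\le k\le s\le n_0$, whose singular values lie in $[\gamma,1/\gamma]$. Here $\gamma=2^{-p}$ for an integer $p\ge\log K$. Put

$$\eta=\frac1{2\log K},\qquad\mu=\frac\gamma K,\qquad\varepsilon=\frac12\,\mu^{4/\eta}.$$

Choose an integer $q=O(p\log K)$ with

$$2^{-q}\le\varepsilon\gamma^2K^{-3\log K}/(4s^2).$$

We are given a matrix $\tilde F$ of $O(q)$-bit dyadic numbers with $\|\tilde F-F\|\le2^{-q}$.

For a $j\times r$ dyadic matrix $E$ with $j<r$, define $\mathrm{Null}(E)$ as follows. Present the projector onto $\ker E$ by Lemma 3.3. Apply Lemma 3.5 with $C$ the set of all indices, $\alpha=1$, and $r-j$ columns. Approximate the result within $2^{-q}$ in norm by Lemma 3.4(a). The $r\times(r-j)$ dyadic matrix $Y$ so obtained has singular values in $[K^{-3},1]$ and satisfies $\|EY\|\le2^{-q}\|E\|$. If $E$ has $\tilde O(p)$-bit entries, the cost is $\tilde O(r^{2+\delta}p)$.

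**Algorithm 4.1.** The input is an $s\times r$ dyadic matrix $W$. The algorithm returns a vector $a$, adds $Wa$ to a global vector $u$, and records $r$ row indices. All products are exact.

*Step 1.* If $r=1$, let $w$ be the only column. Call row $i$ *eligible* if $|w_i|\ge\mu\|w\|_\infty$. Record an eligible row minimizing $(1-u_i\operatorname{sign}w_i)/|w_i|$. Let $\alpha$ be the positive part of this minimum, rounded down to a multiple of $2^{-q}$. Add $\alpha w$ to $u$ and return $\alpha$.

*Step 2.* Otherwise, recurse on the first $\lfloor r/2\rfloor$ columns of $W$. Let $a'$ be the vector returned and $J$ the list of rows recorded.

*Step 3.* Put $Y=\mathrm{Null}(W_J)$ and recurse on $WY$, obtaining $a''$. Return $(a',0)+Ya''$.

**Proposition 4.2.** *At cost $\tilde O(sk^{1+\delta}p)$ we can find a vector $y$ of $\tilde O(p)$-bit dyadic numbers and a set $I$ of rows such that*

$$\|Fy\|_\infty\le1-\gamma,\qquad|\mathbf 1^TFy|\le\gamma,\qquad(Fy)_i\le-1+4\gamma\quad(i\in I),$$

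*and $\operatorname{rank}F_I\ge(1-\eta)(k-1)/2$.*

*Proof:* Put $Y_0=\mathrm{Null}(\mathbf 1^T\tilde F)$ and run Algorithm 4.1 on $\tilde FY_0$, starting from $u=0$. Let $y_0$ be $Y_0$ times the vector returned. Bit lengths grow by $O(q)$ per level of recursion. A call with $r$ columns therefore costs $\tilde O(sr^{1+\delta}p)$ apart from its subcalls. Summing over the recursion tree gives the stated cost.

*The directions.* There are $k-1$ leaves. The column at a leaf is $w=\tilde Fz$, where $z$ is a product of at most $\log K$ factors, each an output of Null or a column selection matrix. Thus $K^{-3\log K}\le\|z\|\le1$, and so $\|w\|_\infty\ge\gamma K^{-3\log K}/(2s)$. Every matrix $W$ in the recursion has norm at most $2/\gamma$.

If row $i$ was recorded at an earlier leaf, then $i\in J$ at the lowest common ancestor of the two leaves. Hence $|w_i|\le\|W_JY\|\le2^{1-q}/\gamma$. In the same way $|\mathbf 1^Tw|\le s2^{1-q}/\gamma$. Also $\|Fz-w\|_1\le s2^{-q}$. By the choice of $q$,

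$$|w_i|\ \ (i\text{ recorded earlier}),\qquad|\mathbf 1^Tw|,\qquad\|Fz-w\|_1\qquad\text{are all at most }\varepsilon\|w\|_\infty. \tag{3}$$

Since $\varepsilon<\mu$, a recorded row is never eligible again.

*The final point.* As long as $\|u\|_\infty\le2$, a row with largest $|w_i|$ shows that $\alpha\|w\|_\infty\le3$. A step then changes an ineligible coordinate by at most $3\mu$, and does not raise an eligible $|u_i|$ above $\max(1,|u_i|)$. By induction $\|u\|_\infty\le1+3k\mu\le2$ throughout.

A row has $|u_i|\ge1-\mu$ just after the step that records it, and hence $|u_i|\ge1-3k\mu$ at the end. By (3), $\|Fy_0-u\|_1$ and $|\mathbf 1^Tu|$ are at most $3k\varepsilon$. As $6k\mu\le\gamma$, we get $\|Fy_0\|_\infty\le1+\gamma$, $|\mathbf 1^TFy_0|\le\gamma$, and $|(Fy_0)_i|\ge1-\gamma$ on the recorded rows.

Take $y=\pm(1-2\gamma)y_0$, with the sign that makes $Fy$ negative on at least half of the recorded rows. Let $I$ be the set of those rows. The three displayed inequalities follow.

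*The rank.* Let $i_t,w_t,z_t$ belong to the $t$-th leaf, and define the square matrix $\Theta_{jt}=(Fz_t)_{i_j}/\|w_t\|_\infty$. By (3), $\Theta$ is entrywise within $2\varepsilon$ of the lower triangular matrix $\Delta$ with entries $(w_t)_{i_j}/\|w_t\|_\infty$ for $t\le j$. In absolute value, the entries of $\Delta$ are at most 1 and its diagonal entries are at least $\mu$.

If $\Theta$ has nullity $c$, then $\Delta$ has $c$ singular values at most $2k\varepsilon$, and its other singular values are at most $k$. Therefore

$$\mu^{k-1}\le|\det\Delta|\le k^{k-1}(2\varepsilon)^c .$$

Since $k\le1/\mu$, this gives $c\le\eta(k-1)/2$. Finally, $\operatorname{rank}F_I\ge|I|-c$. ∎

## 5. Improvements using exact subproblems

It is convenient to replace $\ker A$ by an arbitrary rational subspace $V\subseteq\mathbb R^n$. Let $x\ge0$ be a vector of $\beta$-bit integers. Call $I$ a *vertex set* for $(V,x)$ if exactly one point of $x+V$ vanishes on $I$, and that point is nonnegative.

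Vertex sets do not change if $x$ is replaced by a positive multiple of a point of $x+V$. We may therefore clear denominators after each move and keep $x$ integral.

The projector $P$ onto $V$ is given by a $(c_1n,\ell)$-presentation, where $c_1$ is an absolute constant. We put $h=n\ell$. Let $\rho(J)=\operatorname{rank}P_{\bullet J}$, which is the dimension of $\{z_J:z\in V\}$. Define

$$V_x=\{z\in V:\ z_i=0\text{ whenever }x_i=0\},\qquad k=\dim V_x .$$

If $k=0$, the zeros of $x$ form a vertex set.

Let $\lambda\ge32$ be an integer parameter, chosen later, and suppose that $k\ge24\lambda$. We shall isolate a subproblem with $O(n/\lambda)$ variables whose solution reduces $k$ by at least $k/(4\lambda)$.

Choose $H=\Theta(h)$ so that $2^H$ bounds the absolute determinant of every presentation that Lemma 3.3(b) produces from $P$ and a zero-one matrix with at most $n$ rows. Put

$$e=\Big\lfloor\frac k{12\lambda}\Big\rfloor\ge2,\qquad g=\Big\lceil\frac H{e-1}\Big\rceil,\qquad\Gamma=2^gK^3 .$$

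Then $\log\Gamma=O(\lambda h/k)$.

A *frame* is a pair $(Z,C)$ of disjoint index sets, where $C$ is nonempty and $Z$ contains all zeros of $x$. The variables in $Z$ will be held fixed. The *rank*, *scale* and *active set* of the frame are

$$d=\rho(Z\cup C)-\rho(Z),\qquad\tau=\max_{i\in C}x_i,\qquad S=\{i\notin Z:\ x_i\le\Gamma\tau\}.$$

Thus $C\subseteq S$ and $d=\dim\{z_C:z\in V,\ z_Z=0\}\le k$. Scaling $x$ does not change $d$ or $S$.

The first lemma shows that, if we give up $e$ dimensions, the variables outside the active set can be ignored.

**Lemma 5.1.** *Given a frame of rank $d>e$, we can find at cost $\tilde O(n^{1+\delta}h)$ an $(O(n),O(\ell))$-presentation of an $n\times(d-e)$ matrix $G$ with columns in $V$ such that*

$$G_Z=0,\qquad\|G\|\le1/4,\qquad\sigma_{\min}(G_C)\ge n/\Gamma .$$

*Moreover, if $x_C+G_Cy\ge0$, then $|(Gy)_i|\le x_i/2$ for every $i\notin S$.*

*Proof:* Let $P'$ be the projector onto $\{z\in V:z_Z=0,\ \mathbf 1^Tz_C=0\}$, presented by Lemma 3.3(b). The matrix $P'_{CC}$ has rank at least $d-1$ and eigenvalues in $[0,1]$. The product of its nonzero eigenvalues is a sum of principal minors, so by (1) it is at least $2^{-H}$. Hence at most $H/g\le e-1$ nonzero eigenvalues are below $2^{-g}$, and at least $d-e$ eigenvalues are at least $2^{-g}$. Lemma 3.5 and Fact 3.1 give $G$, with $\sigma_{\min}(G_C)\ge2^{-g}/K^2\ge n/\Gamma$.

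Suppose $x_C+G_Cy\ge0$. The entries of $G_Cy$ sum to zero and are at least $-\tau$, so $\|G_Cy\|\le2n\tau$. Then $\|y\|\le2\Gamma\tau$ and $\|Gy\|\le\Gamma\tau/2$. Every $i\notin S$ either has $x_i>\Gamma\tau$ or belongs to $Z$, and the last claim follows. ∎

**Lemma 5.2.** *At cost $\tilde O(n^{1+\delta}(\lambda h+\beta))$ we can replace $x$ by an integral positive multiple of a nonnegative point of $x+V$ with the same zeros, and find a frame for the new point with*

$$|S|\le16n/\lambda,\qquad d-e\ge k/(4\lambda).$$

*The bit length of $x$ grows by $\tilde O(h)$.*

*Proof:* *Choosing a range of magnitudes.* Divide the positive variables into windows $\{i:\Gamma^j\le x_i<\Gamma^{j+1}\}$, $j\ge0$. A group of consecutive windows with nonempty union defines a frame: $C$ is that union and $Z$ consists of all smaller variables. Ranks of adjacent groups add, and the total rank is $k$. We find all these ranks by sorting $x$ and applying Lemma 3.3(a).

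Scan the windows upward, closing a group as soon as its rank reaches $2k/\lambda$. The closed groups have total rank at least $k/2$. The active set of a group lies in the group and the next window, so the active sets have total size at most $2n$. Some closed group therefore has $|S|\le4nd/k$. If its rank satisfies $d\le4k/\lambda$, we are done.

Otherwise its last window has rank $d_0>d-2k/\lambda>d/2>2k/\lambda$. Take the frame of this window alone. Its active set $S_0$ satisfies $|S_0|\le8nd_0/k$, and

$$x_i\ge\tau/\Omega\quad\text{for all }i\notin Z \tag{4}$$

holds with $\Omega=\Gamma$. We now halve the active set repeatedly, keeping $Z$ fixed.

*One halving.* Suppose the current frame satisfies (4) and $d-e\ge2$. Take $G$ from Lemma 5.1 and put

$$F=\operatorname{diag}(\tau/x_i)_{i\in S}\;G_S,\qquad\gamma=\frac1{K\Gamma^2\Omega}.$$

The factors $\tau/x_i$ are at most $\Omega$ on $S$ and at least 1 on $C$. So the singular values of $F$ lie in $[1/\Gamma,\Omega]\subseteq[\gamma,1/\gamma]$. Obtain $y$ and $I$ from Proposition 4.2, move to $x'=x+\tau Gy$, and take $(Z,I)$ as the new frame.

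For $i\in S$ we have $x_i'/x_i=1+(Fy)_i\in[\gamma,2]$. By Lemma 5.1, $|x_i'-x_i|\le x_i/2$ outside $S$. Thus $x'$ is nonnegative and has the same zeros as $x$.

The new scale satisfies $\tau'\le4\gamma\Gamma\tau$, while $x_i'\ge\gamma\tau/\Omega$ outside $Z$. Hence (4) holds again with $\Omega'=4\Gamma\Omega$.

An index $i$ in the new active set $S'$ has

$$x_i'\le\Gamma\tau'\le4\gamma\Gamma^2\Omega\,x_i\le x_i/(4n).$$

It follows that $S'\subseteq S$, and

$$|S|-\gamma\le\sum_{i\in S}x_i'/x_i\le2(|S|-|S'|)+1/4 .$$

By integrality, $|S'|\le|S|/2$. Since the columns of $G$ lie in $V$ and vanish on $Z$, the new rank satisfies

$$d'\ge\operatorname{rank}F_I\ge(1-\eta)(d-e-1)/2\ge(1-\eta)d/2-e .$$

*Repeating.* Halve until $|S|\le16n/\lambda$. If a $t$-th halving is performed, then $16n/\lambda<|S_0|/2^{t-1}$, so $2^t<\lambda d_0/k\le\lambda$. In particular $t\le\log K$, and so $(1-\eta)^t\ge1/2$. The rank after this halving is

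$$d_t\ge(1-\eta)^td_0/2^t-2e\ge k/(2\lambda)-2e .$$

Thus $d_t-e\ge k/(4\lambda)\ge2$, and the same holds for $t=0$. By induction every halving is legitimate, and the last frame is as required.

*Cost.* Throughout, $p=\log(1/\gamma)=\tilde O(\lambda h/k)$, and $F$ has at most $k$ columns. We approximate $F$ by Lemma 3.4(a) and $|S|$ long divisions, at cost $\tilde O(\lambda n^{1+\delta}h+n\beta)$. Proposition 4.2 costs $\tilde O(nk^{1+\delta}p)=\tilde O(\lambda n^{1+\delta}h)$. Since $k\ge\lambda$, the entries of $y$ have $\tilde O(h)$ bits. Fact 2.1 gives $Gy$ exactly, with a common denominator of $\tilde O(h)$ bits. As $x'\le2x$, clearing this denominator adds $\tilde O(h)$ bits. There are at most $\log\lambda\le\log n$ halvings. ∎

We can now state the main algorithm.

**Algorithm 5.3.** The input is a presented projector onto $V\subseteq\mathbb R^n$ and an integer vector $x\ge0$. The output is a vertex set.

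*Step 1.* Compute $k=\dim V_x$. If $k=0$, return the set of zeros of $x$.

*Step 2.* If $k<24\lambda$, compute a nonzero column of the projector onto $V_x$, and scale it to an integer vector $z$ with a negative entry. Choose $i$ minimizing $x_i/|z_i|$ over $z_i<0$. Replace $x$ by $|z_i|x+x_iz$ and go to Step 1.

*Step 3.* Otherwise apply Lemma 5.2, and then Lemma 5.1, to obtain a new $x$, an active set $S$ and a matrix $G$.

*Step 4.* Shrink the presentation of $G_S$ by Lemma 3.4(b) with $r=|S|$. From it form a presentation of the projector $G_S(G_S^TG_S)^{-1}G_S^T$. Recursively find a vertex set $I$ for $(\operatorname{range}G_S,\ x_S)$.

*Step 5.* Replace $x$ by $x-G(G_I^TG_I)^{-1}G_I^Tx_I$, clear denominators, and go to Step 1.

**Proposition 5.4.** *Suppose the initial call has $n_0$ variables, a $(c_1n_0,\ell_0)$-presentation and a vector of $\beta_0$-bit integers. For a suitable $\lambda$, with probability at least $1/2$, Algorithm 5.3 returns a vertex set containing the initial zeros within $\tilde O(n_0^{1+\delta}(n_0\ell_0+\beta_0))$ bit operations.*

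*Proof:* *Correctness.* Step 2 preserves nonnegativity and existing zeros, and lowers $k$.

In Step 4 we have $|S|\le n/2$, so by induction $I$ is a vertex set of the subproblem. The matrix $G_S$ has independent columns, because $G_C$ does. Hence exactly one $y$ satisfies $x_I+G_Iy=0$, and this $y$ has $x_S+G_Sy\ge0$. In particular $G_I$ has independent columns, and Step 5 moves to $x+Gy$. By Lemma 5.1 this point is nonnegative and retains the existing zeros.

The range of $G$ lies in the old space $V_x$, and it meets the new one only in $0$. So $k$ drops by at least $d-e\ge k/(4\lambda)$. A call therefore executes Steps 3–5 at most $a=4\lambda\log n_0$ times, and pivots in Step 2 fewer than $24\lambda$ times.

*The cost of one call.* Steps 1, 2 and 5 use Lemma 3.3 and Facts 2.1 and 3.1 on $(O(n),O(\ell))$-presentations. Each of these is built afresh from the call's own projector $P$ by a formula of bounded size. Each pass through the loop adds $\tilde O(h)$ bits to $x$. Thus $x$ always has $\beta+\tilde O(\lambda h)$ bits, and the call costs

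$$\tilde O\big(\lambda^2n^{1+\delta}(h+\beta)\big) \tag{5}$$

apart from its subcalls.

The presentation passed down in Step 4 has order at most an absolute constant times $|S|$, whatever the order of the parent's presentation. We take $c_1$ to be at least this constant. Its entries have $O(h/|S|)$ bits. So, for an absolute constant $c\ge2$, each subcall has parameters

$$n'\le16n/\lambda,\qquad h'\le ch,\qquad\beta'\le\beta+\tilde O(\lambda h).$$

*The total cost.* Choose the least integer $\lambda\ge32$ with

$$ca\,(16/\lambda)^{1+\delta}\le1. \tag{6}$$

Then $\lambda=O((\log n_0)^{1/\delta})$, so powers of $\lambda$ are absorbed by $\tilde O$. Put $h_0=n_0\ell_0$. At depth $j$ there are at most $a^j$ calls, each with

$$n\le(16/\lambda)^jn_0,\qquad h\le c^jh_0,\qquad\beta\le\beta_0+\tilde O(c^jh_0).$$

If depth $j$ is reached, then $(\lambda/16)^j\le n_0$, so $j\le\log n_0$ and, by (6), $(ca)^j\le n_0^2$. All parameters thus remain polynomial in the initial ones, and the hidden logarithms are bounded uniformly. By (5) and (6), each depth costs $\tilde O(n_0^{1+\delta}(h_0+\beta_0))$.

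*The probability of success.* There are $O(n_0^2)$ calls. Each makes $O(n_0)$ passes, and each pass makes $O(n_0\log n_0)$ random choices in Lemmas 3.3 and 3.5. By the choice of $K$, the probability that any of them is bad is at most $1/4$. We have bounded the expected cost up to the first bad choice. By Markov's inequality, that cost exceeds four times the bound with probability at most $1/4$. ∎

A final check removes the possibility of error.

**Proposition 5.5.** *Let $A$ have $m$ rows, at most $2m$ columns and $L$-bit integer entries, and let $\bar x\ge0$ have $\beta$-bit integer entries. A Las Vegas algorithm finds a basic solution of $Ax=A\bar x$, $x\ge0$, with support contained in that of $\bar x$, at cost $\tilde O(m^{1+\delta}(mL+\beta))$.*

*Proof:* Pad $A$ and $\bar x$ with zeros to have $n_0=2m$ variables. Present the projector onto $\ker A$ by Lemma 3.3(b), with $\ell_0=L+\log K$; we take $c_1$ large enough to cover this case too. Run Algorithm 5.3, abandoning the run if it exceeds its time bound or attempts an undefined operation.

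Let $B$ be the complement of the set returned. Check that $B$ lies in the support of $\bar x$ and that $A_{\bullet B}^TA_{\bullet B}$ is nonsingular modulo a random prime. Solve the normal equations for $x_B$ by Fact 2.1, and set the other variables to zero. Then check that $x\ge0$ and $Ax=A\bar x$. The products with long vectors fit within the stated cost, since each vector can be cut into $m$ columns of shorter integers.

An answer that passes these checks is correct. The columns outside a vertex set for $(\ker A,\bar x)$ are independent, so each run passes with probability bounded below by a positive constant. Repeat until one does. ∎

It remains to allow any number of columns.

**Theorem 5.6.** *Let $\delta$ be admissible. Let $A$ be an $m\times n$ matrix of $L$-bit integers, $m\le n$, and let $\bar x$ be a solution of $Ax=b$, $x\ge0$, written over a common denominator using $\beta$-bit integers. A Las Vegas algorithm finds an exact basic solution, with support contained in that of $\bar x$, in an expected*

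$$\tilde O\big(m^{1+\delta}\,n\,(L+\beta/m)\big)$$

*bit operations. If $A$ is given by its $\operatorname{nnz}(A)$ nonzero entries, the same can be done in an expected $\tilde O\big((\operatorname{nnz}(A)+n+m^{2+\delta})(L+\beta)\big)$ bit operations.*

*Proof:* By scaling, assume that $\bar x$ is integral.

For the first bound, take the columns in blocks of $m$. After $t$ blocks, maintain a basic solution on those columns for the integer right-hand side $\sum_{j\le tm}A_{\bullet j}\bar x_j$. By Cramer's rule it can be written over a common denominator with $\tilde O(mL+\beta)$ bits, independently of $t$. Append the next block, with its values from $\bar x$, to the at most $m$ columns in its support. Clear the denominator, apply Proposition 5.5, scale back, and cancel common factors. There are $\lceil n/m\rceil$ blocks, which gives the bound.

For the second bound we use the merging scheme of Litterer and Lyons [9]; see also [10]. Assume that $b\ne0$ and, by padding, that $n$ is a power of two. For a dyadic interval $J$ of indices put $a_J=\sum_{j\in J}A_{\bullet j}\bar x_j$. Maintain a representation $b=\sum\theta_Ja_J$ with positive coefficients and independent vectors $a_J$, where the intervals are disjoint and of equal length. Start with the full interval.

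To descend one level, split each interval into halves that inherit its coefficient, and apply Proposition 5.5 to the resulting at most $2m$ vectors. Their entries have $O(L+\beta+\log n)$ bits. By Cramer's rule the coefficients have $\tilde O(m(L+\beta))$ bits over a common denominator. So each level, including the formation of the vectors, stays within the second bound. After $\log n$ levels the intervals are singletons. Setting $x_j=\theta_{\{j\}}\bar x_j$ on these, and $x_j=0$ elsewhere, gives a basic solution. ∎

The bound $\omega<2.372$ of [1] gives the following.

**Corollary 5.7.** *For input as in Theorem 5.6 with $\beta=\tilde O(mL)$, an exact basic solution can be found in an expected $\tilde O(m^{1.372}nL)$ bit operations.*

Because the support only shrinks, complementary slackness shows that the basic solution is optimal for every linear objective for which $\bar x$ is optimal.

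For $n=O(m)$, any further polynomial improvement would also improve Fact 2.1 for systems with $L$-bit data. Indeed, given a nonsingular $m\times m$ matrix $M$ and a vector $v$, take $A=[M\ \ {-v}]$ and $\bar x=\mathbf 1$. A basic solution $x$ differs from $\mathbf 1$, so $x-\mathbf 1$ is a nonzero multiple of $(M^{-1}v,1)$.

The theorem also inherits every improvement in matrix multiplication. The bound $\omega\le9/4$ announced in the preprint [11] would replace $1.372$ by any number above $1.25$. If $\omega=2$, then for $\beta=\tilde O(mL)$ and every $\epsilon>0$ the cost is $\tilde O(m^{1+\epsilon}nL)$, which is almost linear in the size of a dense input.
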